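# An Asymptotically Exact Trade-off Between Retained Memory and Wrong Moves for Game-Playing Computers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Machines that play repeated games are usually compared by counting their states. By that measure, a player needs an exponential advantage before he can be sure of outguessing his opponent [B-P], [Ne2]. Stearns [St] proposed to count bits instead, program and data together. He showed that $Ab+B$ bits are enough to make the best response to every $b$-bit strategy in all but a fraction $\epsilon$ of the rounds, where $A$ grows like $1/\epsilon$. He also singled out the stronger goal of missing the best response only finitely often.

A change of universal computer alters a bit count by only an additive constant. It therefore makes sense to ask how many *extra* bits the winner needs, and what each extra bit buys him. We answer both questions for the bits that a computer retains from one round to the next.

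**Definition 1.1.** Let $G$ be a zero-sum game with finite move sets $M_I$, $M_{II}$ and payoff $\pi$ to player I. Fix a best response $r(m')\in M_I$ to each $m'\in M_{II}$. A round with moves $(m,m')$ is **right** if $m=r(m')$ and **wrong** otherwise. The game is **nontrivial** if $r$ is not constant. ■

**Definition 1.2.** For $d>0$, let
$$F(b,d)=\sum_{j\ge0}\max(b-jd,\,0)=b+(b-d)+(b-2d)+\cdots .\qquad\blacksquare$$

Our first result is that, whatever computer player II uses, player I has a strategy with $b+O(\log b)$ retained bits which makes $O(b^3)$ wrong moves in the whole infinite play against every $b$-bit strategy. Thus, between two universal computers, a logarithmic advantage in retained memory decides the game.

Our main result gives the number of wrong moves when player I has $b+d$ bits and $d/\log b\to\infty$. If player II's computer always halts, player I can choose his program at random so that the expected number is at most $(\frac12+o(1))F(b,d)$. Conversely, in every nontrivial game, one such computer lets player II force $(\frac12-o(1))F(b,d)$, even if player I may toss coins during play. Some values are:

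| Bits of player I | Expected wrong moves, asymptotically |
|---|---|
| $2b$ or more | $b/2$ |
| $1.5\,b$ | $3b/4$ |
| $1.1\,b$ | $11b/4$ |
| $b+d$, with $\log b\ll d\ll b$ | $b^2/4d$ |

In particular, twice the opponent's memory is what it takes to do as well as a player with unlimited memory.

Our accounting differs from that of [St] in one respect. We do not charge for scratch space that is erased before the next round. This is the convention implicit in state counting, and it is common in work on memory-bounded learning and play [Ra], [GS]. Our upper bounds depend on it, so they do not reduce the constant $A$ when scratch space is charged. The lower bound holds under both conventions for $d\ge b^{2/3+\gamma}$ with any fixed $\gamma>0$. In that range the opponent can be a linear-bounded automaton (LBA) with $b$ tape squares in all.

To see where $F$ comes from, consider matching pennies. Player I can learn about the opponent's $b$ bits by watching him, but he must also keep time, since the opponent may pause between informative moves. An opponent who erases a little more than $d$ bits of his secret can use them to time longer pauses. Player I then has no room for both the clock and what he has learned. If the erasure is done suitably, he must learn the remaining $b-d$ bits from the beginning, then $b-2d$ bits, and so on. The upper bound says that no opponent can do anything worse.

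Several ingredients come from earlier work. Prediction by the majority of surviving candidates is the halving algorithm [BF], [Li], also used in [St]. The factor $\frac12$ for unlimited memory is familiar from [C+]. Prediction from a window of recent moves appears in [St] and [SKLV]. The observation that counting rounds uses up states goes back to [Ne1], and Section 5 adapts the generator of Nisan and Zuckerman [NZ]. Legg [Le] predicts all sequences of bounded Kolmogorov complexity with a program of nearly the same length, but with unbounded memory. Kosoy [Ko] bounds both memory and mistakes for highly repetitive sequences. The quadratic memory bound of Raz [Ra] concerns a source of fresh random examples, whereas our opponent is deterministic once his program is chosen. We know of no earlier trade-off between extra bits and wrong moves against such opponents.

## 2 The Computer Model

Logarithms are to base 2, and $\lambda=\lceil\log b\rceil$. Constants may depend on the game and on the computers.

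**Definition 2.1.** A **machine** for player II is a triple $(V,\alpha,\delta)$, where $V$ is a finite set of states, $\alpha:V\to M_{II}$ gives the move, and $\delta:V\times M_I\to V$ gives the next state. Player II may start it in any state. An **automaton** for player I is defined in the same way with the roles exchanged, and has a specified initial state. In a **probabilistic automaton**, the move is drawn from a distribution depending on the state, and the next state is drawn from a distribution depending on the state and the two moves. ■

**Definition 2.2.** A **computer** is a Turing machine with two tasks. Given a binary string $x$, its **memory**, it produces a move. Given $x$ and the other player's move, it produces a new memory of the same length. Its scratch tape is blank at the start of each task. A string is **valid** if both tasks halt with outputs of the proper form on every memory reachable from it. A **$b$-bit strategy** is a valid string of length at most $b$. The computer is **total** if every string is valid. ■

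Player I will use a **universal** computer $\mathcal U$. It reads its memory as a self-delimiting description of some computer followed by a memory for that computer. Every $b$-bit strategy on another computer is then a $(b+O(1))$-bit strategy on $\mathcal U$.

The binary game-playing LBAs of [St] fit this model. An LBA with $b$ squares has $2^{b+O(\log b)}$ configurations, and its cycling can be detected. Its strategies are therefore $(b+O(\log b))$-bit strategies on a total computer.

Small changes in the arguments of $F$ will be ignored by means of the following lemma.

**Lemma 2.3.** If $b'/b\to1$ and $d'/d\to1$, then $F(b',d')/F(b,d)\to1$.

**Proof.** $F$ is continuous and nonincreasing in $d$. Where $\lfloor b/d\rfloor=J$, the derivative of $d\,F(b,d)$ with respect to $d$ is $(J+1)(b-Jd)\ge0$. Hence multiplying $d$ by $\theta$ multiplies $F$ by a factor between $1$ and $1/\theta$. Finally, $F(\theta b,d)=\theta F(b,d/\theta)$. ■

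## 3 Procedure for Winning

Throughout this section, $(V,\alpha,\delta)$ is a machine with $N\le2^b$ states, $b$ and $e$ are positive integers, and $\mu=|M_I|$. Ties are broken by a fixed order. The parameter $e$ will be the number of extra bits, less $O(\log b)$.

Player I cannot afford to remember a long history. We first show that he can discard it after a long run of right rounds, because a later wrong round will itself tell him a great deal.

Let $\phi(c)=\delta(c,r(\alpha(c)))$ be the state that follows $c$ in a right round. The **trace** of $c$ is the sequence $\alpha(c),\alpha(\phi c),\alpha(\phi^2c),\dots$. For a word $y$, let $n(y)$ be the number of states whose trace begins with $y$, and let $\mathrm{maj}(y)$ be a move $a$ maximizing $n(ya)$.

**Definition 3.1.** A pair $(c,\ell)$ is a **minority pair** if the trace of $c$ begins with $ya$, where $|y|=\ell$ and $a\ne\mathrm{maj}(y)$. A state $v$ is **$L$-rare** if, for at least $L/2$ values of $\ell$ in $\{1,\dots,L\}$, there is a minority pair $(c,\ell)$ with $\phi^\ell c=v$. ■

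**Lemma 3.2.** At most $2bN/L$ states are $L$-rare.

**Proof.** If $a\neq\mathrm{maj}(y)$, then $n(ya)\le n(y)/2$. Along the trace of $c$, the count $n$ starts at $N$, never increases, and never falls below 1. So each $c$ belongs to at most $b$ minority pairs. There are at most $bN$ such pairs, and each determines one state $\phi^\ell c$. ■

The **waiting rule of order $L$** remembers only the word $y$ formed by the last $L$ moves of player II. Each of the $L$ nonempty suffixes $u$ of $y$ casts a vote for $\mathrm{maj}(u)$. The rule plays $r(a)$, where $a$ has the most votes.

**Lemma 3.3.** Suppose the last $L$ rounds were right. Then $y$ is one of at most $N$ words. If the waiting rule now makes a wrong move, the present state of player II is $L$-rare.

**Proof.** Let $c$ be the state of player II $L$ rounds ago. Then $y$ begins the trace of $c$, which proves the first claim. The present state is $v=\phi^Lc$. The suffix of $y$ of length $\ell$ begins the trace of $\phi^{L-\ell}c$, and the next symbol of that trace is $\alpha(v)$. If the move is wrong, then $\alpha(v)$ did not win the vote, so it received at most $L/2$ votes. Each remaining vote comes from an $\ell$ for which $(\phi^{L-\ell}c,\ell)$ is a minority pair. ■

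For $j\ge0$, put
$$L_j=2\mu b\,2^{(j+1)e},\qquad Y_0=V,\qquad Y_{j+1}=\{\delta(v,m): v\text{ is }L_j\text{-rare},\ m\in M_I\}.$$
Lemma 3.2 gives
$$|Y_j|\le N/2^{je}\le2^{b-je}.\tag{1}$$

The procedure has phases $j=0,1,\dots$. Phase $j$ uses nonnegative weights on $Y_j$ and has two parts.

1. **Search.** Each member of $Y_j$ with positive weight is a candidate for the state of player II at the start of the phase. A candidate survives as long as it explains all his moves in the phase. Player I plays $r(a)$, where $a$ is the move predicted by the greatest surviving weight. The search ends as soon as $L_j$ consecutive rounds of it have been right.

2. **Wait.** Player I forgets everything except $j$ and the last $L_j$ moves of player II. He follows the waiting rule of order $L_j$ until a round is wrong. Then phase $j+1$ begins.

By Lemma 3.3, player II always begins phase $j$ in a state of $Y_j$. Call the weights **admissible** if, for each $j$, every state in which he can begin phase $j$ has positive weight, amounting to at least $2^{-2b}$ of the total. Uniform weights on each $Y_j$ are admissible.

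**Lemma 3.4.** With admissible weights, the procedure can be carried out by an automaton with at most $14\mu b^32^eN$ states, and it makes at most $6b^2$ wrong moves from every initial state of player II. With uniform weights it makes at most $F(b,e)+b/e$ wrong moves.

**Proof.** By (1), phase $j$ can occur only if $je\le b$. So there are at most $b+1$ phases, and at most $b/e$ waits end in a wrong round.

A wrong round in a search at least halves the surviving weight, and the true candidate always survives. A search therefore has at most $2b$ wrong rounds, and at most $\log|Y_j|\le b-je$ if the weights are uniform. Since $(b+1)(2b+1)\le6b^2$, both bounds on wrong moves follow.

The search of phase $j$ lasts at most $(2b+1)L_j$ rounds. Its history is determined by the true candidate and the number of rounds played. Taking these histories as states, we need at most
$$|Y_j|(2b+1)L_j\le6\mu b^22^eN$$
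states for the search. By Lemma 3.3, the wait needs at most $N$. The sum over at most $2b$ phases is within the stated bound. Transitions that cannot occur against the given machine are defined arbitrarily. ■

A random choice among a few automata saves a factor of two.

**Lemma 3.5.** If $b\ge13$, there is a list of $b^6$ automata, each with at most $14\mu b^32^eN$ states, such that from every initial state of player II the average number of wrong moves over the list is at most $\frac12F(b,e)+b/e+2$.

**Proof.** Let $p$ be any distribution on $V$. Let $p'$ be the mixture of $p$ and the uniform distribution in proportions $1-2^{-b}$ and $2^{-b}$. Every state has probability at least $2^{-2b}$ under $p'$. Define the weights one phase at a time: the weight of $c$ in phase $j$ is the probability, under $p'$, that phase $j$ occurs and begins with player II in state $c$. These weights are admissible.

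Condition on the occurrence of phase $j$ and on the history of its search so far. The next move of player II is then distributed in proportion to the surviving weights. Let $q$ be the largest probability in this distribution and $H$ its entropy. The round is wrong with probability at most $1-q$, and
$$1-q\le H/2.$$
This is the inequality of Hellman and Raviv [HR]. For $q\ge\frac12$ it follows from the concavity of the binary entropy, and for $q\le\frac12$ from $H\ge\log(1/q)\ge2(1-q)$.

By the chain rule, the expected sum of these entropies over the search is the entropy of its complete history. That history is a function of the true candidate, so its entropy is at most $\log|Y_j|\le b-je$. The expected number of wrong moves in the whole play is thus at most $\frac12F(b,e)+b/e$ under $p'$. Under $p$ it is larger by at most $6b^22^{-b}\le1$.

Now apply the minimax theorem to the finite set of automata that satisfy the first sentence of Lemma 3.4. Some mixture of them makes at most $\frac12F(b,e)+b/e+1$ wrong moves in expectation from every initial state. As in [LY], draw $b^6$ independent samples from this mixture. For a given initial state, Hoeffding's inequality shows that the sample average exceeds its expectation by 1 with probability at most $\exp(-b^2/18)<2^{-b}$. Hence some sample works for all initial states. ■

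## 4 Procedure for Resisting

In this section and the next, the game is nontrivial. Let $0$ and $1$ be moves of player II with $r(0)\ne r(1)$. Player II will use only these moves and will ignore the moves of player I.

Fix positive integers $k\le b$ and $g$, and put $k_j=k-jg$. A **message** is a bit string $x_0x_1\cdots x_J$, where $k_J>0$ and each part $x_j$ has a fixed length of at most $k_j$. A message has at most $b^2$ bits.

To **send** a message, player II plays its bits in order, and precedes each bit of $x_j$ with a **drill**. The drill consists of $2b^2$ repetitions of the word $0^{T_j-1}1$, where $T_j=2^{k-k_j}$. After the message he plays $0$ forever. The point of the drills is to make player I spend his states on keeping time.

**Definition 4.1.** A **predictor** is a layered graph with one layer for each bit of the message and a start node in the first layer. Each node carries a guess for the bit of its layer and, except in the last layer, one edge to the next layer for each value of that bit. The predictor is **$s$-narrow** if, for every $j\ge1$, each layer belonging to $x_j$ has at most $2^{k_{j-1}-s}$ nodes. ■

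**Lemma 4.2.** Suppose that
$$g\ge d+(b-k)+s+2\lambda+2.\tag{2}$$
Let player II send a random message on which every $s$-narrow predictor makes at least $E$ errors in expectation. Then every probabilistic automaton with at most $2^{b+d}$ states makes at least $E$ wrong moves in expectation.

**Proof.** For a state $q$ of the automaton, let $f_i(q)$ be the probability that, started in $q$ and shown only zeros, it plays $r(0)$ for $i-1$ rounds and then plays $r(1)$. These events are disjoint for different $i$, so the sets $\{q:f_i(q)>\frac12\}$ are disjoint. For each $j$ we can therefore choose $i_j\le T_j$ for which this set, call it $W_j$, has at most $2^{b+d}/T_j$ members.

In each repetition of a drill in part $j$, call the moment when $i_j$ rounds remain a *checkpoint*. If the automaton is outside $W_j$ at a checkpoint, it makes a wrong move in the rest of that repetition with conditional probability at least $\frac12$. Say that a drill *fails* if the automaton is outside $W_j$ at all $2b^2$ of its checkpoints. Let $\beta$ be the probability that some drill fails. The expected number of wrong moves in drills is at least half the expected number of checkpoints missed, and so is at least $b^2\beta$.

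Next, make the automaton's random choices in advance, with an independent table for each round that lists its move and its transitions from every state. Fix the tables. If a drill does not fail, the state at its end is determined by a checkpoint and a member of $W_j$. So at most $2b^2|W_j|$ states can occur at the end of that drill.

Form a predictor whose layer for a given bit consists of these states, for the drill preceding that bit, together with one dead node. A state guesses 1 if it plays $r(1)$ and guesses 0 otherwise. The start node is found by running the automaton through the first drill. The edges are found by running it through the given bit and the next drill. A failed drill leads to the dead node, and dead nodes guess 0 and lead to dead nodes. By (2), a layer in part $j\ge1$ has at most
$$2b^2\,2^{b+d}/T_j+1\le2^{k_j+g-s}=2^{k_{j-1}-s}$$
nodes, so the predictor is $s$-narrow.

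If no drill fails, every error of this predictor is a wrong move of the automaton on a message bit. Averaging over the tables and the message, the automaton makes at least $E-b^2\beta$ wrong moves on message bits. Adding the wrong moves in drills proves the lemma. ■

It remains to produce a long unpredictable message from only $k$ random bits, keeping only $k_j$ of them during part $j$.

**Lemma 4.3.** Let $s=7\lambda+2$ and suppose $k_J>s$. There are maps $H_j:\{0,1\}^{k_j}\to\{0,1\}^{k_{j+1}}$ with the following property. Let $z_0$ be uniform, let $z_{j+1}=H_j(z_j)$, and let $x_j$ be $z_j$ without its last $s$ bits. Then every $s$-narrow predictor makes at least $\frac12\sum_{j=0}^J(k_j-s-2)$ errors on $x_0\cdots x_J$ in expectation.

**Proof.** Put $E_j=\frac12\sum_{i=j}^J(k_i-s-2)$. We choose the maps from last to first so as to secure this statement:

$(S_j)$ If $z_j$ is uniform, every predictor for $x_j\cdots x_J$ that obeys the width bounds on the parts after $x_j$ makes at least $E_j$ errors in expectation.

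Every predictor makes $(k_j-s)/2$ expected errors on the uniform string $x_j$. This proves $(S_J)$. Assuming $(S_{j+1})$, it suffices to choose $H_j$ so that the later parts contribute at least $E_{j+1}-1$ errors.

The behavior of a predictor on the later parts is specified by two objects. One is its *tail*, the layers for $x_{j+1}\cdots x_J$. The other is the map $x_j\mapsto q(x_j)$ giving the node at which the tail is entered. The tail has at most $b^2$ layers, each with at most $2^{k_j-s}$ nodes. A node is described by $2b+1$ bits, and a value of $q$ by $b$ bits. Writing $n=2^{k_j}$, we see that both objects are described by
$$4b^3\,2^{k_j-s}\le n/b^4$$
bits.

Fix these objects and choose $H_j$ uniformly at random. For each $z\in\{0,1\}^{k_j}$, count the errors made by the tail when $z_j=z$. It is entered at a node that does not depend on $H_j$, and it reads the message generated from $H_j(z)$. The $n$ counts are thus independent and lie in $[0,b^2]$. By $(S_{j+1})$, each has expectation at least $E_{j+1}$. By Hoeffding's inequality, their average is below $E_{j+1}-1$ with probability at most $\exp(-2n/b^4)$. Since $2^{n/b^4}\exp(-2n/b^4)<1$, some $H_j$ works for every tail and every entry map. ■

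**Theorem 4.4.** For every nontrivial game there are a total computer $\mathcal H$ and a constant $C$ with the following property. For all large $b$ and all $1\le d\le b$, player II has a mixture of $b$-bit strategies on $\mathcal H$ against which every probabilistic automaton with at most $2^{b+d}$ states makes at least $\frac12F(b-C\lambda,\,d+C\lambda)$ wrong moves in expectation.

**Proof.** The computer sends the message of Lemma 4.3. During part $j$ it retains $z_j$ and a clock modulo $T_j$, which together occupy exactly $k$ bits. It also retains $b$, $d$, $j$, its position in $x_j$, and the number of the current repetition. These take at most $C_0\lambda$ bits for a constant $C_0$.

Take $k=b-C_0\lambda$ and $s=7\lambda+2$. Let $g$ satisfy (2) with equality, and let $J$ be the last index with $k_J>s+2$. The maps $H_j$ need not be retained. Whenever they are needed, the computer finds the first maps satisfying Lemma 4.3 by exhaustive search. On a memory not of the intended form, it plays 0 and changes nothing, so it is total.

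With $z_0$ uniform, Lemmas 4.2 and 4.3 give at least $\frac12F(k-s-2,g)$ wrong moves in expectation. Here $k-s-2=b-O(\lambda)$ and $g=d+O(\lambda)$. ■

## 5 Resisting with an LBA

The computer $\mathcal H$ uses a great deal of scratch space. We now show that, for larger $d$, player II can do as well with all of his space charged and with polynomial time per move. We need one published result.

**Fact 5.1** (Trevisan [Tr]). Fix $\eta>0$. For all large $b$ and all $1\le\ell\le b$, there is a function $\mathrm{Ext}(v,y)$, from $b$-bit strings $v$ and $O(\log^2b)$-bit seeds $y$ to $\ell$-bit strings, with the following property. If no value of $v$ has probability above $2^{-\ell b^\eta}$, and $y$ is uniform and independent of $v$, then $\mathrm{Ext}(v,y)$ is within statistical distance $1/b$ of uniform. One algorithm computes any output bit in time polynomial in $b$, with read-only access to $v$ and $y$ and with $O(\log^2b)$ bits of work space. ■

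These are the parameters of Trevisan's construction with the polynomial designs of [NW] and a Reed–Solomon code concatenated with the Hadamard code. An output bit is obtained by selecting $O(\log b)$ seed bits, evaluating one polynomial over a field of size $b^{O(1)}$, and taking an inner product. See [HaR] for a study of the space requirements.

**Theorem 5.2.** Fix a nontrivial game and $\gamma>0$. There is a binary game-playing LBA, in the sense of [St], with the following property. For $b^{2/3+\gamma}\le d\le b$, some mixture of its initializations with $b$ tape squares forces every probabilistic automaton with at most $2^{b+d}$ states to make at least $(\frac12-o(1))F(b,d)$ wrong moves in expectation. These initializations take time polynomial in $b$ per move.

**Proof.** Apply Fact 5.1 with $\eta=\gamma/2$ and $\ell=\lfloor db^{-\gamma}\rfloor$. Put
$$s=\lceil\ell b^{\eta}\rceil+\ell+\lambda=o(d).$$
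The initial tape holds $\lceil F(b,d)/\ell\rceil$ independent uniform seeds. Their number is $O(b^{2+\gamma}/d^2)=O(db^{-2\gamma})$, so they occupy $o(d)$ squares. We can therefore choose $k=b-o(d)$, leaving room for the seeds and for a work area of $O(\log^2b)$ squares. We then choose $g=d+o(d)$ satisfying (2). Take $k$ and $g$ to be multiples of $\ell$, and let $J$ be the last index with $k_J>0$.

During part $j$, the LBA keeps a register of $k_j$ bits, divided into blocks of length $\ell$. The part $x_j$ is the entire contents of this register, and $x_0$ is uniform. To pass from part $j$ to part $j+1$, it does the following for $i=1,\dots,k_{j+1}/\ell$ in turn:

> Replace the $i$th block $u$ by $u\oplus\mathrm{Ext}(v,y)$, where $v$ is the present contents of all the other blocks, padded with zeros, and $y$ is a seed not used before.

It then gives the last $g$ bits of the register to the clock.

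An update does not change $v$, so it can be done in place, one bit at a time. As in the proof of Theorem 3.2 of [St], the work area is coded so that its ends can be recognized from inside, and it is slid along the tape with the head. It holds the parameters and counters, including its own position. Thus $b$ squares and polynomial time per move suffice.

Now fix an $s$-narrow predictor, and consider the $i$th block of $x_{j+1}$. Let $q$ be the predictor's node when this block begins. Let $(u,v)$ be the register just before the $i$th update. For fixed seeds every update is a bijection, and shortening a uniform register leaves it uniform. Hence $(u,v)$ is uniform on $k_j$ bits. The first $i-1$ blocks of $x_{j+1}$ are already final before this update. So $(q,u,v)$ depends only on $x_0$ and earlier seeds, and is independent of $y$.

The pair $(q,u)$ has at most $2^{k_j-s+\ell}$ values. Except with probability $1/b$, it takes a value whose probability is at least $2^{-(k_j-s+\ell)}/b$. Given such a value, no $v$ has probability above $b\,2^{\ell-s}\le2^{-\ell b^\eta}$. By Fact 5.1, the new block is then within $1/b$ of uniform. The predictor therefore makes at least $(\frac12-\frac2b)\ell$ expected errors on this block.

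The part $x_0$ contributes $k/2$ errors, so the total is at least $(\frac12-\frac2b)F(k,g)$. Lemmas 4.2 and 2.3 complete the proof. ■

## 6 Main Results

We first determine, to within $O(\log b)$, the memory needed to win. Player II may use any computer, so validity of his strings need not be decidable. Player I must carry enough information to avoid simulating a computation that never halts, and he cannot spare another $b$ bits for it. The remedy is to cut an enumeration into blocks according to binary expansions, as is done in algorithmic statistics [GTV].

**Theorem 6.1.** For every game and every computer $\mathcal A$ for player II, there is a constant $C$ with the following property. For all $b\ge2$, player I has a $(b+C\log b)$-bit strategy on $\mathcal U$ which makes at most $Cb^3$ wrong moves against every $b$-bit strategy on $\mathcal A$.

**Proof.** Let $V$ be the set of valid strings of length at most $b$, so that $|V|<2^{b+1}$. If a string is valid, this is discovered in finite time by exploring everything reachable from it. Running these explorations in parallel, we obtain a sequence
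$$\emptyset=V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_\tau=V$$
of sets closed under transitions. Given $b$ and $t\le\tau$, we can compute $V_1,\dots,V_t$ and their transitions. We may be unable to compute $\tau$.

Let $h(t)$ be the largest $h$ such that the interval $(|V_{t-1}|,|V_t|]$ contains a multiple of $2^h$. Then $0\le h(t)\le b$. Let $p(t)$ be the largest $t'$ with $1\le t'<t$ and $h(t')>h(t)$, or 0 if there is none. Put $B_t=V_t\setminus V_{p(t)}$.

Suppose $t<t'$ and $h(t)=h(t')=h$. The two intervals contain odd multiples of $2^h$, and between these lies a multiple of $2^{h+1}$. It belongs to the interval of a stage strictly between $t$ and $t'$. Hence $p(t')>t$, and $B_t$ and $B_{t'}$ are disjoint. It follows that
$$\sum_t|B_t|\le(b+1)2^{b+1}.\tag{3}$$

Make $B_t$ into a machine by replacing each transition that leaves it with a loop. Apply Lemma 3.4 to this machine, with $b+1$ in place of $b$, with $e=1$, and with uniform weights. We obtain an automaton with $O(b^3)|B_t|$ states that makes at most $m=6(b+1)^2$ wrong moves against it. Add a counter of wrong moves, and call the result $P_t$. On its $(m+1)$st wrong move, $P_t$ passes control to the initial state of $P_{p(t)}$, or restarts if $p(t)=0$. Player I begins with $P_\tau$.

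We claim that player II is in $V_t$ whenever $P_t$ starts. This is true for $\tau$. If it is true for $t$ and $P_t$ makes $m+1$ wrong moves, then player II cannot have stayed in $B_t$ throughout. So he has been in $V_{p(t)}$, and he remains there because that set is closed. In particular $p(t)\ne0$. This proves the claim. Since $h$ increases whenever control is passed, there are at most $(b+1)(m+1)$ wrong moves in all.

By (3), the automata $P_1,\dots,P_\tau$ have $O(b^6)2^b$ states together. Number these states consecutively, beginning with those of $P_1$. Player I retains a fixed program, the number $b$, and the number of his current state. This takes $b+O(\log b)$ bits. In each round he constructs $P_1,P_2,\dots$ until he reaches that state, and then looks up his move and transition. Transitions of $P_t$ never lead to a later automaton, so this computation halts for every reachable state number. Knowledge of $\tau$ is needed only to choose the initial memory. ■

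**Corollary 6.2.** Let players I and II use universal computers with $a$ and $b$ retained bits, and let the payoff be the long-run average of $\pi$. There is a constant $C$ such that, for large $a$ and $b$, the value of the game is
$$\min_{m'}\max_m\pi(m,m')\ \text{ if }a\ge b+C\log b,\qquad\max_m\min_{m'}\pi(m,m')\ \text{ if }b\ge a+C\log a,$$
where $m$ and $m'$ range over pure moves. In both cases each player has an optimal pure strategy.

**Proof.** In the first case, the strategy of Theorem 6.1 eventually earns at least the stated amount in every round. Player II prevents anything better by repeating a minimizing move. The second case is symmetric. ■

We now give the trade-off.

**Theorem 6.3.** Let $b\to\infty$, and let $d=d(b)$ satisfy $d/\log b\to\infty$.

(a) For every game and every total computer $\mathcal A$ for player II, player I has a mixture of $(b+d)$-bit strategies on $\mathcal U$ that makes at most $(\frac12+o(1))F(b,d)$ wrong moves in expectation against every $b$-bit strategy on $\mathcal A$. He also has a single $(b+d)$-bit strategy that makes at most $(1+o(1))F(b,d)$.

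(b) For every nontrivial game, player II has a mixture of $b$-bit strategies on the total computer $\mathcal H$ that forces at least $(\frac12-o(1))F(b,d)$ wrong moves in expectation. This holds against every $(b+d)$-bit strategy on any computer, and even against every probabilistic automaton with $2^{b+d}$ states.

**Proof.** (a) Since $F(b,d)=b$ for $d\ge b$, we may assume $d\le b$. The strings of length at most $b$ form a machine with fewer than $2^{b+1}$ states, and its transitions can be computed from $b$ because $\mathcal A$ is total. Apply Lemma 3.5 with $b+1$ in place of $b$. The first list satisfying that lemma can be found by exhaustive search, since play between finite automata is ultimately periodic.

Player I retains the program for this search, the numbers $b$ and $e$, a uniformly chosen index into the list, and the current state of the chosen automaton. This takes $b+e+O(\log b)$ bits, so we may take $e=d-O(\log b)$. The expected number of wrong moves is at most
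$$\tfrac12F(b+1,e)+(b+1)/e+2.$$
By Lemma 2.3 and the inequality $F(b,d)\ge b$, this is $(\frac12+o(1))F(b,d)$. For the single strategy, use Lemma 3.4 with uniform weights.

(b) For $d\le b$, combine Theorem 4.4 with Lemma 2.3. For $d>b$, use the mixture constructed for $d=b$. Its message consists of one part of $b-O(\log b)$ uniform bits, and any strategy at all is wrong on at least half of them in expectation. ■

The single strategy in (a) does not need exhaustive search over automata. A state of a search can be named by $j$, the rank in $Y_j$ of a surviving candidate, and the elapsed time. A state of a wait can be named by $j$ and a state whose trace begins with the remembered word. To move, player I replays the current search while keeping a list of its $O(b)$ wrong rounds and his moves in them. The list and the named candidate determine the history. Votes and membership in $Y_j$ are found by counting. Against an LBA, all of this takes $O(b^2)$ bits of scratch space.

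## 7 Conclusions

When complexity is measured by retained bits, there are two distinct thresholds. With $b+O(\log b)$ bits, a player can eventually make the best response to every $b$-bit opponent in every round. Against total computers, he needs $(2-o(1))b$ bits to be sure of doing so with asymptotically as few wrong moves as an unlimited player, and that many suffice. Between these thresholds the cost is $\frac12F(b,d)$, provided $d/\log b\to\infty$. Near the first threshold, the product of extra bits and expected wrong moves is asymptotically $b^2/4$.

The lower bound needs no complexity assumption and no cleverness from the opponent during play. He ignores player I, and gains all of his advantage by forgetting part of his secret and using the freed bits as a clock.

Three questions remain. We do not know whether $O(\log b)$ in Theorem 6.1 can be replaced by a constant. We do not know whether Theorem 6.3(a) holds for computers that are not total, where our bound is $O(b^3)$. Finally, when scratch space is charged as in [St], Theorem 5.2 limits what $b+d$ squares can achieve, but we have no matching procedure. In particular, we do not know whether $(1+o(1))b$ squares are enough to win in that model.
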